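# A Dichotomy for the Size of Optimal Policies in MDPs with Constraint Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Some factored Markov Decision Processes (MDPs) have no optimal policy of polynomial size, unless the polynomial hierarchy collapses. We determine how far this extends among MDPs in which an agent and uniform chance assign variables in a fixed order, and the reward is a product of constraints from a fixed finite language. Every language of nonnegative rational constraints, over any finite domain, falls into one of two cases. In the first, an optimal policy can always be stored, alongside the MDP, in a constant number of bits per variable and executed in polynomial time. In the second, polynomial-size optimal policies exist if and only if PSPACE ⊆ P/poly. For Boolean relations we list the cases explicitly, and implication alone falls into the second. For weighted languages over arbitrary finite domains, it is undecidable which case holds.

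## Introduction

A factored MDP describes a planning domain with exponentially many states in little space, and one would like its optimal policy to be equally compact. Liberatore (2002; 2004) showed that this is sometimes impossible, unless the polynomial hierarchy collapses. In his MDP the state is a growing sequence of values, and the reward depends on whether a set of three-literal clauses ends up satisfied. Allender et al. (2002) obtained such a bound for other factored MDPs from the weaker assumption PSPACE ⊄ P/poly, even for approximately optimal policies.

These results exhibit hard families, but do not tell which kinds of goal force large policies. Liberatore also warns that the answer cannot simply be read off the complexity of planning, since a policy may be hard to find and yet short.

We answer the question for rewards built from constraints. Fix a finite set Γ of constraint types, possibly weighted. Variables are assigned one at a time, some by the agent and the others uniformly at random. The reward is a product of constraints from Γ. Call a value *feasible* for the next variable if a positive reward is still possible after choosing it. We prove the following.

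1. **A dichotomy for every finite domain.** Suppose that every MDP over Γ has an optimal policy that looks only at the current variable and its set of feasible values. Then these policies have polynomial size. For every other Γ, optimal policies encode arbitrary PSPACE languages, and polynomial-size ones exist exactly when PSPACE ⊆ P/poly.
2. **An explicit Boolean classification.** For Boolean relations, the second case holds exactly when implication can be defined using conjunction, existential quantification and constants.
3. **Hard but short policies.** For a pair of relations on four values, finding an optimal action is NP-hard and optimal policies are nevertheless always small.
4. **An undecidable boundary.** No algorithm can tell which case a given weighted language belongs to.

Thus, unless PSPACE ⊆ P/poly, arbitrary circuits are no better than a very simple kind of table at making a constraint language compilable. As in Liberatore's work, the lower bounds concern exactly optimal policies.

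## Preliminaries

Let $D$ be a finite set. A *language* Γ is a finite set of functions $f:D^k\to\mathbb Q_{\ge0}$ of various arities. Relations are identified with 0/1-valued functions. The *support* of a function is the set where it is positive. A *constraint* is a member of Γ applied to variables, which need not be distinct.

A *Γ-MDP* is given by a list of constraints on variables $v_1,\dots,v_N$, each marked as a *decision* or a *chance* variable. Its components are as follows.

**States:** the sequences of at most $N$ elements of $D$, read as values of the first variables.

**Initial state:** the empty sequence.

**Actions and transitions:** if the next variable is a decision variable, the agent appends a value of its choice. Otherwise there is a single action, which appends a uniformly random value.

**Reward:** a sequence of length $N$ earns the product of the constraints. All other states earn 0.

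The horizon is $N$, and the *size* of the MDP is the number of variables plus the number of constraints. With states written in binary, this is a factored MDP. If Γ consists of relations, the expected reward is the probability of satisfying all constraints. The state determines the history, so stationary and history-dependent policies need not be distinguished.

A policy is *optimal* if it maximizes the expected reward from the initial state. We say that Γ has *small policies* if every Γ-MDP has an optimal policy computed by a circuit of size polynomial in the size of the MDP. The circuit may depend on the MDP in any way. Here and below, constants and polynomials may depend on Γ.

A value is *feasible* in a state if the state followed by that value extends to a sequence with positive reward. A *table policy* stores, for each decision variable, a map from subsets of $D$ to $D$, and applies this map to the set of feasible values. It occupies $O(1)$ bits per variable.

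We use the dichotomy theorem for constraint satisfaction. A relation is *pp-definable* from a set of relations if it can be obtained from them and equality by conjunction and existential quantification. Given disjoint sets $S_0,S_1\subseteq D$, the *lift* of a Boolean relation $R$ is the union of the sets $S_{i_1}\times\dots\times S_{i_k}$ over $(i_1,\dots,i_k)\in R$.

**Fact 1** (Bulatov, Jeavons, & Krokhin 2005; Bulatov 2017; Zhuk 2020). *Let Δ be a finite set of relations on $D$ that contains all singletons. Either satisfiability of conjunctions of Δ-constraints is decidable in polynomial time, or there are disjoint nonempty $S_0,S_1\subseteq D$ such that the lift of every Boolean relation is pp-definable from Δ.*

## Definability and Reversals

We first describe the functions that arise as expected rewards.

**Definition 1 (formulas).** A *formula* is a product of constraints preceded by a sequence of quantifiers $\sum_y$ and $\max_y$, each ranging over $D$. Elements of $D$ may appear as constant arguments. A function is *definable* if some formula expresses it.

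Definable functions are closed under both quantifiers, substitution of constants, and identification of variables. They are also closed under products, because a nonnegative factor can be moved inside either quantifier once bound variables have been renamed apart. Sizes add under products.

Let $x$ be a decision variable of a Γ-MDP, and let $z$ be the tuple of earlier variables. Quantify the later decision variables by max and the later chance variables by $\sum$. Up to a positive constant, the resulting formula $\varphi(z,x)$ is the best expected reward after choosing $x$ in state $z$. We call the unary functions $\varphi(z,\cdot)$ the *rows* of $\varphi$. The support of a row is the set of feasible values, and its maximizers are the optimal actions.

**Definition 2 (reversal).** Γ has a *reversal* if some formula $\varphi(z,x)$, with $z$ a tuple and $x$ a single variable, has two rows with the same nonempty support and no common maximizer.

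For example, Boolean implication has a reversal. The formula

$$\varphi(z,x)=\sum_y[y\to x][y\to z]\cdot\sum_{y'}[x\to y'][z\to y'] \tag{1}$$

has the rows $(2,1)$ and $(1,2)$.

The following variant will turn out to be equivalent.

**Definition 3 (conflict).** A *conflict* on a nonempty set $S\subseteq D$ consists of definable unary functions $g_0,g_1$ with support $S$ and a definable function $I(x,y)$, with $y$ a tuple, such that:

- the function $P(x,x')=\sum_y I(x,y)I(x',y)$ has support $S\times S$;
- the vectors $I(a,\cdot)$ and $I(b,\cdot)$ are not parallel whenever $a$ maximizes $g_0$ and $b$ maximizes $g_1$.

**Lemma 1.** *A language with a reversal has a conflict.*

*Proof.* Let $g_0,g_1$ be the two rows of $\varphi$, and let $S$ be their support. Put $I(x,z)=g_0(x)\varphi(z,x)$. Then $P$ vanishes outside $S\times S$, and $P(x,x')\ge g_0(x)^2g_0(x')^2>0$ inside it. If $a$ maximizes $g_0$ and $b$ maximizes $g_1$, then $g_0(a)>g_0(b)$ and $g_1(a)<g_1(b)$. Hence $\varphi(\cdot,a)$ and $\varphi(\cdot,b)$ are not parallel, and neither are $I(a,\cdot)$ and $I(b,\cdot)$. ∎

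Let $S$ be the nonempty support of a definable unary function, and let $U$ be the set of all definable unary functions with support $S$. Two elements of $S$ are *twins* if every $g\in U$ takes the same value on them.

Let $V\subseteq\mathbb R^S$ be the span of the vectors $\ln g$, for $g\in U$, and fix a basis of $V$ among these vectors. Since $U$ is closed under products, every positive rational combination of vectors $\ln g$ is a positive multiple of another such vector.

For $x,y\in S$, the linear form $\ell_{xy}(q)=q(x)-q(y)$ is nonzero on $V$ exactly when $x$ and $y$ are not twins. Some positive rational combination of the basis avoids the kernels of all the nonzero forms. Therefore **some member of $U$ takes equal values only on twins**.

The next two lemmas extract a Boolean variable from a conflict.

**Lemma 2.** *Given a conflict, there are distinct twin classes $A\ni a$ and $B\ni b$, and functions $g_A,g_B\in U$, such that $P(a,a)P(b,b)>P(a,b)^2$ and*

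$$g_A(a)>g_A(b),\qquad g_B(b)>g_B(a).$$

*Each of $g_A,g_B$ is strictly larger at every point of $A\cup B$ than at every point outside it.*

*Proof.* For each $c\in S$ we have $P(c,\cdot)\in U$. Twins $x,y$ therefore satisfy $P(x,x)=P(x,y)=P(y,y)$, which implies $I(x,\cdot)=I(y,\cdot)$.

Obtain $p_0$ and $p_1$ from $\ln g_0$ and $\ln g_1$ by adding small positive rational combinations of the basis. If these are small enough, every maximizer of $p_i$ maximizes $g_i$. We choose them so that no nonzero form $\ell_{xy}$ vanishes at $p_0$ or $p_1$, and so that

$$\ell(p_0)\ell'(p_1)\ne\ell'(p_0)\ell(p_1)$$

for any two such forms $\ell,\ell'$ that are not proportional. This only requires avoiding the zeros of finitely many nonzero polynomials. On the segment from $p_0$ to $p_1$, each nonzero form now vanishes at most once, and forms vanishing at the same point are proportional.

At all but finitely many points of the segment, the set of maximizers is thus a single twin class. The first and last of these classes have nonparallel vectors $I(x,\cdot)$. Parallelism of nonzero vectors is transitive, so two consecutive classes $A\ni a$ and $B\ni b$ have nonparallel vectors. Write $L=\ln P$ on $S\times S$. The strict Cauchy–Schwarz inequality gives

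$$\kappa=L(a,a)-2L(a,b)+L(b,b)>0.$$

Let $p$ be the point where $A$ gives way to $B$, and let $x$ be any maximizer of $p$. Both $\ell_{xa}$ and $\ell_{ba}$ vanish at $p$, so $\ell_{xa}=e\,\ell_{ba}$ for some real $e$. In other words,

$$q(x)=(1-e)q(a)+e\,q(b)\quad\text{for all }q\in V.$$

Applying this to each argument of $L$ in turn gives

$$L(x,x)=(1-e)^2L(a,a)+2e(1-e)L(a,b)+e^2L(b,b).$$

The diagonal of $P$ also belongs to $U$, and so

$$L(x,x)=(1-e)L(a,a)+eL(b,b).$$

Subtracting yields $e(1-e)\kappa=0$. Thus $x$ is a twin of $a$ or of $b$, and the maximizers of $p$ are exactly $A\cup B$. Points of the segment with rational parameter, just before and just after $p$, provide $g_A$ and $g_B$. ∎

We read values in $A$ as the bit 0 and values in $B$ as the bit 1. Let $\mu=L(a,b)-L(a,a)$. For $x,x'\in A\cup B$ with bits $\xi,\xi'$,

$$\ln P(x,x')=L(a,a)+\mu(\xi+\xi')+\kappa\,\xi\xi'. \tag{2}$$

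For $g\in U$, put $\rho(g)=\ln(g(b)/g(a))$. We can set this quantity with exponential precision while suppressing all values outside $A\cup B$.

**Lemma 3.** *Given a conflict, an integer $k\ge1$ and a real $\tau$ with $|\tau|\le k$, there is $h\in U$ with a formula of size $O(k^2)$ such that*

$$|\rho(h)-\tau|\le2^{-k},\qquad h(x)\le2^{-k}\min\{h(a),h(b)\}\quad\text{for }x\notin A\cup B.$$

*Proof.* Define members of $U$ by

$$u(x)=P(x,a),\qquad u_m(x)=\sum_yP(x,y)\,g_A(y)^m.$$

The formula for $u_m$ has size $O(m)$. With $\theta=g_A(b)/g_A(a)<1$, Lemma 2 gives, for $x\in S$,

$$u_m(x)=g_A(a)^m\bigl(|A|P(x,a)+|B|P(x,b)\theta^m+o(\theta^m)\bigr).$$

Consequently,

$$\delta_m:=\rho(u_m)-\rho(u)=\frac{|B|}{|A|}\left(\frac{P(b,b)}{P(a,b)}-\frac{P(a,b)}{P(a,a)}\right)\theta^m+o(\theta^m).$$

The coefficient of $\theta^m$ is positive because $\kappa>0$.

Let $\omega=\rho(g_B)-\rho(g_A)$. Fix integers $m_0$ and $c$ such that $\omega\le c\delta_{m_0}$ and $0<\delta_m\le c\delta_{m+1}$ for all $m\ge m_0$. Choose $m_1\ge m_0$ with $m_1=O(k)$ and $\delta_{m_1}\le2^{-k}$. Start from

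$$h=u^{c(m_1-m_0+1)}\,g_A^{\,t-j}\,g_B^{\,j},$$

where $t$ is a sufficiently large constant multiple of $k$. Since $\rho(g_A)<0<\rho(g_B)$, the value $\rho(h)$ climbs from below $-k$ to above $k$, in steps of $\omega$, as $j$ goes from 0 to $t$. Choose $j$ with $0\le\tau-\rho(h)<\omega$.

For $m=m_0,\dots,m_1$ in turn, replace $\lfloor(\tau-\rho(h))/\delta_m\rfloor$ factors $u$ by $u_m$. Each round uses at most $c$ factors and leaves $0\le\tau-\rho(h)<\delta_m$. This gives the required precision and size.

On $S$, the ratio between two values of $u$ or of $u_m$ is at most the ratio between the largest and smallest positive values of $P$. There are $O(k)$ such factors. Each of the $t$ remaining factors is smaller outside $A\cup B$ than inside, by a ratio of at most some constant $\gamma<1$. For $x\notin A\cup B$ we get

$$h(x)\le2^{O(k)}\gamma^t\min\{h(a),h(b)\},$$

where the $O(k)$ term does not depend on $t$. Taking $t/k$ large enough completes the proof. ∎

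**Lemma 4.** *A language has a conflict if and only if it has a reversal.*

*Proof.* One direction is Lemma 1. For the other, apply Lemma 3 with $\tau=-\mu-\kappa/2$ and $k$ large. The rows $z=a$ and $z=b$ of $h(x)P(z,x)$ both have support $S$. By (2), their sets of maximizers are $A$ and $B$. ∎

## Reversals Cannot Be Compiled

Since $\kappa>0$, the interaction (2) can only encourage two bits to agree. We show that such interactions suffice to encode PSPACE.

An *attractive game* is a sequence of Boolean decision and chance variables, the latter being fair coins, with a payoff

$$H=\sum_jJ_j\,u_ju'_j+\sum_v\lambda_v\,v.$$

Here $u_j,u'_j,v$ are variables, all coefficients are integers, and every $J_j$ is positive.

**Lemma 5.** *For every $\mathcal L\in$ PSPACE and every $n$, there is an attractive game of description length $n^{O(1)}$ that starts with $2n$ chance variables and a decision variable $x_0$, with the following property. Suppose the first $2n$ variables spell a string $z$ and its bitwise complement. Then the best expected payoff after $x_0=1$, minus that after $x_0=0$, is at least 1 if $z\in\mathcal L$ and at most $-1$ otherwise.*

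*Proof.* There are quantifiers $Q_1,\dots,Q_m$ and a polynomial-size circuit $\psi$, depending only on $n$, such that $z\in\mathcal L$ if and only if $Q_1r_1\cdots Q_mr_m\,\psi(z,r)$ (Stockmeyer & Meyer 1973).

Give each input $z_i$ or $r_i$ a companion variable $\bar z_i$ or $\bar r_i$. Call a pair *consistent* if its two values differ. By De Morgan's laws, some monotone circuit $\chi_{m+1}$ of polynomial size agrees with $\psi$ whenever all pairs are consistent. For $i=m,\dots,1$, put

$$\chi_i=\mathrm{Majority}(r_i,\bar r_i,\chi_{i+1}).$$

If some pair $(r_i,\bar r_i)$ is inconsistent, $\chi_1$ equals the common value of the first such pair. Otherwise it equals $\chi_{m+1}$.

Write $\chi_1$ with binary AND and OR gates $y_1,\dots,y_s$ in topological order, with output $y_s$. The order of the game is

$$z,\bar z,\ x_0,\ r_1,\bar r_1,\ x_1,\ \dots,\ r_m,\bar r_m,\ x_m,\ y_1,\dots,y_s,$$

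and the decision variables are the $x_i$ and $y_j$.

Let $u_j,u'_j$ be the inputs of gate $y_j$. Let $o_j$ be 1 for an OR gate and 3 for an AND gate, and let $K_j=8^{m+2+s-j}$. For $i<m$, let $t_i=3$ if $Q_{i+1}=\exists$ and $t_i=5$ otherwise. Let $t_m=1$. The payoff is

$$H=\sum_{i=1}^m8^ix_{i-1}x_i+8^{m+1}x_my_s-\sum_{i=0}^m8^it_ix_i+\sum_{j=1}^sK_j\,y_j(2u_j+2u'_j-o_j).$$

All quadratic coefficients are positive, so the game is attractive.

The number $2u_j+2u'_j-o_j$ is odd, and is positive exactly when gate $j$ should output 1. A wrong value of $y_j$ thus loses at least $K_j$. It can gain at most $8^{m+1}+6\sum_{l>j}K_l<K_j$ from the other terms. Optimal play therefore evaluates the circuit correctly. The last sum in $H$ then depends only on chance variables, and we may drop it when comparing choices of the $x_i$.

Define bits $w_i$, depending on the chance variables that precede $x_i$, as follows. Let $w_m=\chi_1$. Let $n_i$ be the number of the four values of $(r_i,\bar r_i)$ that make $w_i=1$. Set $w_{i-1}=1$ exactly when $2n_i>t_{i-1}$.

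We claim that backward induction chooses $x_i$ to maximize $x_i(d_i+8^ix_{i-1})$, where $x_{-1}=0$, the number $d_i$ depends only on earlier chance variables, and

$$d_i\ge8^i\ \text{ if }w_i=1,\qquad d_i\le-8^i\ \text{ if }w_i=0.$$

For $i=m$ this holds with $d_m=8^m(8w_m-1)$. If it holds for $i$, the maximum over $x_i$ is $w_i(d_i+8^ix_{i-1})$. Average over $(r_i,\bar r_i)$ and collect the terms containing $x_{i-1}$. This gives

$$d_{i-1}=8^in_i/4-8^{i-1}t_{i-1}=8^{i-1}(2n_i-t_{i-1}).$$

Since $t_{i-1}$ is odd, the claim holds for $i-1$.

It remains to identify $w_0$. After an inconsistent pair, $\chi_1$ is constant on all continuations, and $w_i$ equals that constant. If the pairs before the $i$-th are consistent, then $(r_i,\bar r_i)=(1,1)$ gives $w_i=1$ and $(0,0)$ gives $w_i=0$. Thus $w_{i-1}$ is the OR of the two consistent cases when $t_{i-1}=3$, and their AND when $t_{i-1}=5$. Hence $w_0=1$ exactly when $z\in\mathcal L$. ∎

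**Theorem 1.** *Suppose that Γ has a reversal. For every $\mathcal L\in$ PSPACE and every $n$, there is a Γ-MDP of size $n^{O(1)}$ such that any circuit for any of its optimal policies decides $\mathcal L$ on inputs of length $n$ after the addition of $O(n)$ gates.*

*Proof.* Take a conflict from Lemma 1 and the game of Lemma 5, with payoff $H=\sum_jJ_ju_ju'_j+\sum_v\lambda_vv$. Let $R\ge1$ bound the sum of the absolute values of its coefficients, with $R\le2^{n^{O(1)}}$. Put $\varepsilon=\min\{\kappa,1\}/(4R^2)$.

*From sums to products.* For each quadratic term, append a decision variable $c_j$ to the game. Let

$$F=\sum_jc_j\bigl(\kappa(u_j+u'_j-2)+\varepsilon J_j\bigr)+\varepsilon\sum_v\lambda_vv.$$

As $0<\varepsilon J_j\le\kappa$, maximizing $F$ over the $c_j$ gives $\varepsilon H$. Moreover,

$$|e^{\varepsilon H}-1-\varepsilon H|\le\varepsilon^2R^2\le\varepsilon/4.$$

Fix an input $z$. Let $W_0$ and $W_1$ be the best expected values of $e^F$ after $x_0=0$ and $x_0=1$. Both are at least $1/2$. By Lemma 5, $W_1-W_0\ge\varepsilon/2$ if $z\in\mathcal L$, and $W_1-W_0\le-\varepsilon/2$ otherwise.

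*An ideal reward.* Now let all variables range over $D$, keeping their order and type. Let $h_v^*$ be 1 on $A$, $e^{\tau_v}$ on $B$, and 0 elsewhere. Consider the reward

$$\prod_jP(c_j,u_j)P(c_j,u'_j)\cdot\prod_vh^*_v(v), \tag{3}$$

where $v$ runs over all variables, including the $c_j$.

By (2), on $A\cup B$ the factors $P$ supply exactly the quadratic part of $F$, together with linear and constant terms. We can therefore choose the $\tau_v$, with $|\tau_v|\le n^{O(1)}$, so that on $A\cup B$ the reward (3) is a constant multiple of

$$e^F\prod_{v\text{ chance}}(|A|/|B|)^{[v\in B]}.$$

The last product makes a sum over $A\cup B$ weigh the two bits equally.

Encode $z$ and its complement with the values $a$ and $b$. In the resulting state, the best expected reward is $CW_0$ after any action in $A$, $CW_1$ after any action in $B$, and 0 after any other action. The common factor $C$ is at least $2^{-n^{O(1)}}$. The actions in the correct class, $B$ if $z\in\mathcal L$ and $A$ otherwise, thus beat all others by $2^{-n^{O(1)}}$.

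*A definable reward.* Replace each $h_v^*$ by $h_v/h_v(a)$, where $h_v$ comes from Lemma 3 with target $\tau_v$. This changes (3) by at most $2^{n^{O(1)}-k}$ at every assignment, with a polynomial that does not depend on $k$. Averaging and maximizing do not increase a uniform error. For a suitable $k=n^{O(1)}$, all optimal actions at $x_0$ therefore remain in the correct class. Dropping the normalizations $h_v(a)$ does not change the optimal actions.

Expand each $P$ and $h_v$ into its formula. Append its bound variables to the sequence in order, as chance variables for $\sum$ and decision variables for max. This only rescales expected rewards. Finally, put $|D|$ new chance variables at the front, and use them in place of the constants. The result is a Γ-MDP of size $n^{O(1)}$.

Consider the state in which the first $|D|$ variables equal the constants they stand for, and the next $2n$ encode $z$ and its complement. Only chance has moved, so every policy reaches this state with positive probability. Every optimal policy must then choose an optimal action there, and that action lies in $B$ exactly when $z\in\mathcal L$. Each bit of the state is a constant, a bit of $z$, or the negation of one. ∎

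In particular, if some PSPACE language needs circuits of size $2^{n^{\Omega(1)}}$, then every language with a reversal has MDPs of size $N$ whose optimal policies need circuits of size $2^{N^{\Omega(1)}}$.

## All Other Languages Can Be Compiled

To execute a table policy, we must compute the feasible values. The absence of reversals makes this possible.

**Lemma 6.** *If Γ has no reversal, the feasible values in a state of a Γ-MDP can be computed in polynomial time.*

*Proof.* Feasibility is a constraint satisfaction problem over the supports of Γ and the singletons. By Fact 1 and Lemma 4, it is enough to build a conflict from sets $S_0,S_1$ for which all lifts are pp-definable. Let $S=S_0\cup S_1$.

The lifts of $\le$ and $\ne$ do not force their two arguments to be equal, or either argument to be constant. Equalities and singletons in their pp-definitions can thus be removed by substitution. Replace each support by its function and each existential quantifier by max. We obtain definable functions $I(x,y)$ and $X_0(x,y)$ whose supports are the lifts of $\le$ and $\ne$, respectively.

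The function $P(x,x')=\sum_yI(x,y)I(x',y)$ has support $S\times S$. The vector $I(x,\cdot)$ has support $S$ for $x\in S_0$, and support $S_1$ for $x\in S_1$. Elements on different sides therefore have nonparallel vectors. By the first paragraph of the proof of Lemma 2, they are not twins.

Let $X(x,y)=X_0(x,y)X_0(y,x)$, and let $Z$ be the set of first coordinates of the pairs maximizing $X$. By symmetry, $Z$ is also the set of their second coordinates. Take $g\in U$ with equal values only on twins. The maximizers of $g$ on $Z$ are twins, so they lie in a single side $S_i$. For large $m$, put

$$g_0(x)=\max_yX(x,y)^mg(x),\qquad g_1(x)=\max_yX(x,y)^mg(y).$$

Both have support $S$. All maximizers of $g_0$ lie in $S_i$, and all maximizers of $g_1$ lie in $S_{1-i}$. Together with $I$, they form a conflict. ∎

**Theorem 2.** *If Γ has no reversal, every Γ-MDP has an optimal table policy. Given the MDP and the tables, the next action can be computed in polynomial time.*

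*Proof.* Let $g_1,\dots,g_k$ be rows of a formula $\varphi(z,x)$ with the same nonempty support. We show by induction on $k$ that they have a common maximizer.

Suppose that $g_1,\dots,g_{k-1}$ have one. Then every maximizer of their product maximizes each of them. The functions $g_1\cdots g_{k-1}$ and $g_k^{k-1}$ are rows of the formula $\prod_{j<k}\varphi(z_j,x)$, and they have the same support. As there is no reversal, they share a maximizer, which maximizes all of $g_1,\dots,g_k$.

For each decision variable and each nonempty set $S$ that occurs as its set of feasible values, store a common maximizer of its rows with support $S$. The other entries are arbitrary. This policy takes an optimal action in every state, and Lemma 6 bounds its running time. ∎

**Theorem 3.** *Let Γ be a finite language of nonnegative rational functions on a finite domain. If Γ has no reversal, it has small policies. If Γ has a reversal, it has small policies if and only if PSPACE ⊆ P/poly.*

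*Proof.* The first statement follows from Theorem 2. In the second, "only if" follows from Theorem 1. For "if", the least optimal action can be computed from the MDP and the state in polynomial space, by depth-first evaluation. ∎

A reversal directly gives an MDP with no optimal table policy: put chance variables for $z$ and the constants before the decision $x$. The criterion of Theorem 3 is therefore the one stated in the Introduction. Also, PSPACE ⊆ P/poly collapses the polynomial hierarchy to its second level (Karp & Lipton 1980), so Liberatore's hypothesis suffices for all our superpolynomial bounds.

**Corollary 1.** *A finite set Γ of Boolean relations has no reversal if and only if at least one of the following holds:*

1. *every relation is a system of linear equations modulo 2;*
2. *every relation is a conjunction of positive clauses, negative unit clauses and equalities;*
3. *every relation is a conjunction of negative clauses, positive unit clauses and equalities.*

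*Unless PSPACE ⊆ P/poly, these are exactly the sets of Boolean relations with small policies.*

*Proof.* By Post's classification, if none of the three conditions holds, implication is pp-definable from Γ and the singletons (Post 1941; see Creignou, Kolaitis, & Zanuttini 2008 for the description by clauses). It is then definable, as in Lemma 6, and (1) is a reversal.

In case 1, every definable function is constant on its support, which is affine. Products, substitutions and both quantifiers preserve this property. Hence there is no reversal.

In case 2, let $g(x)$ be definable with support $\{0,1\}$. Let $K$ be the set of variables joined to $x$ by equalities in its formula, including $x$. No variable of $K$ is equated to a constant or occurs in a negative unit clause. Complementing all of $K$ therefore maps solutions with $x=0$ to solutions with $x=1$. Both quantifiers are invariant under complementing their variable, so $g(1)\ge g(0)$. Thus the largest feasible value is always a maximizer. Case 3 is dual. ∎

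On larger domains, small policies may be hard to find.

**Corollary 2.** *Let $D=\{0,1,2,3\}$, and let Γ consist of the relations*

$$R=\{00,01,10,22\},\qquad E=\{00,11,22,23\}.$$

*Then Γ has small policies, but finding an optimal first action in a Γ-MDP is NP-hard under Turing reductions.*

*Proof.* Every allowed pair lies within one of the halves $\{0,1\}$ and $\{2,3\}$. On each half, with the smaller value read as false, Γ satisfies condition 3 of Corollary 1.

In a formula $\varphi(z,x)$, let $K$ be the connected component of $x$ among $x$ and the bound variables. Constraints not meeting $K$ only rescale the rows. If no constraint joins $K$ to $z$ or to a constant, all nonzero rows are proportional. Otherwise each nonzero row is supported in one half, and its smallest feasible value is a maximizer. So there is no reversal, and Theorem 2 applies.

Let $G$ be a nonempty graph with $i(G)$ independent sets. Start with one decision variable $x$, followed by a chance variable for each vertex and $j$ further chance variables $y_1,\dots,y_j$. Impose $R$ on every edge, $R(x,v)$ on every vertex, and $E(x,y_l)$ for every $l$. The expected rewards of the four first actions are proportional to $(i(G),1,2^j,0)$. Optimal actions for varying $j$ thus determine $i(G)$ within a factor of 2.

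This is enough to compute the independence number $\alpha$ of an $n$-vertex graph. Replace each vertex by $n+3$ nonadjacent copies, joining all copies of adjacent vertices. The new graph has between $(2^{n+3}-1)^\alpha$ and $2^n(2^{n+3}-1)^\alpha$ independent sets. ∎

## The Boundary Cannot Be Decided

Definition 2 refers to all formulas. We show that for weighted languages it cannot be replaced by an effective test.

Given rational $d\times d$ matrices $M_\sigma$ and rational vectors $\alpha,\beta$, call a word $w$ *bad* if $\alpha^{\mathsf T}M_w\beta<0$, where $M_w$ is the product of the matrices along $w$. The existence of a bad word is undecidable, because it expresses nonemptiness of a probabilistic automaton with a strict cutpoint (Paz 1971).

We normalize the instance without changing the bad words. First, add a coordinate on which $\alpha$ and $\beta$ vanish and every $M_\sigma$ acts as a large positive scalar. This ensures $\operatorname{tr}M_w\ge0$ for all $w$. Then scale the data down so that $|s^{\mathsf T}M_\sigma s'|$, $|\alpha^{\mathsf T}s|$ and $|s^{\mathsf T}\beta|$ are at most $1/2$ for all $s,s'\in[-1,1]^d$.

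Let $f(1)=65/2$ and $f(2)=\dots=f(64)=1/2$, and let $m_k$ be the mean of $f^k$. Then $m_0=m_1=1$, and $m_k\ge32^k/64\ge4^k$ for $k\ge2$.

**Domain:** the disjoint union of $\{a,b\}$, the set $X=\{1,\dots,64\}^2\times\{-1,1\}^d$, and a set $Y$ with $|Y|=|X|$. For $y=(i,j,s)\in X$, put $p(y)=f(i)$ and $q(y)=f(j)$. Put $e(y)=s$ if $i\ne1$ and $j\ne1$, and $e(y)=0$ otherwise.

**Functions:** the following, with all unlisted values equal to 0.

- $\mathrm{Step}_\sigma(y,y')$ is $p(y)q(y')\bigl(1+e(y)^{\mathsf T}M_\sigma e(y')\bigr)$ on $X\times X$, and 1 on $Y\times Y$.
- $\mathrm{Start}(x,y)$ is $q(y)\bigl(1+\alpha^{\mathsf T}e(y)\bigr)$ on $\{a\}\times X$, and 1 on $\{b\}\times Y$.
- $\mathrm{End}(y)$ is $p(y)\bigl(1+e(y)^{\mathsf T}\beta\bigr)$ on $X$, and 1 on $Y$.
- $\mathrm{Nand}(x,x')$ is 1 on $\{aa,ab,ba\}$.

**Lemma 7.** *Consider products of constraints $\mathrm{Start}(a,\cdot)$, $\mathrm{Step}_\sigma$ and $\mathrm{End}$, with independent uniform variables in $X$. A path from Start to End spelling a bad word has mean less than 1. If there is no bad word, every such product has mean at least 1.*

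*Proof.* We may assume that the product is connected. Let variable $v$ occur in $i_v$ factors $p(v)$ and in $j_v$ factors $q(v)$. The mean of the product is $\prod_vm_{i_v}m_{j_v}$ times the mean of the product of the brackets $(1+\cdots)$, taken when each $v$ independently has density proportional to $p^{i_v}q^{j_v}$. Under this distribution, $e(v)$ is a uniform sign vector with positive probability, and is 0 otherwise.

Call $v$ *branching* if $\max\{i_v,j_v\}\ge2$. A variable that is not branching has at most two occurrences. Group the constraints into *segments*, the classes connected through nonbranching variables.

Fix the values of the branching variables. The segments are then independent. Expand the brackets of one segment. A term that takes the nonconstant part from some brackets, but not from all, is linear in $e(v)$ for some nonbranching $v$, and so has mean 0. The mean of the segment is therefore 1 plus the mean of the product of all its nonconstant parts. In particular, it is at least $1/2$.

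If there is a branching variable, every segment meets one. The number of segments is then at most $\sum(i_v+j_v)$, summed over the branching variables. Each of these has $m_{i_v}m_{j_v}\ge2^{i_v+j_v}$, so the overall mean is at least 1.

Otherwise the product is a single directed path or cycle, spelling a word $w$, and all $m_{i_v}m_{j_v}$ equal 1. Its mean minus 1 is:

- a positive multiple of $\alpha^{\mathsf T}M_w\beta$, for a path from Start to End;
- a positive multiple of $\operatorname{tr}M_w$, for a cycle;
- zero, for any other path.

Both claims follow. ∎

**Theorem 4.** *It is undecidable whether a given finite language of nonnegative rational functions, on a given finite domain, has a reversal. Unless PSPACE ⊆ P/poly, it is therefore undecidable whether it has small policies.*

*Proof.* We show that the language above has a reversal exactly when there is a bad word.

Suppose that $w$ is bad. Take the path from $\mathrm{Start}(x,\cdot)$ to End that spells $w$, and sum over all variables except $x$. By Lemma 7, this defines a function $g_1$ with support $\{a,b\}$ and $g_1(a)<g_1(b)$. The function $g_0(x)=\sum_y\mathrm{Nand}(x,y)$ has $g_0(a)=2$ and $g_0(b)=1$. With $I=\mathrm{Nand}$ these form a conflict, and Lemma 4 gives a reversal.

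Suppose now that there is no bad word. Let $g(x)$ be a nonzero definable function. If $x$ occurs in no constraint, $g$ is constant. Otherwise its support lies within $\{a,b\}$ or within $X\cup Y$.

The elements of $Y$ are interchangeable in every constraint, so $g$ is constant on $Y$. Fix an element $\top=(1,1,s)$ of $X$. Replacing an argument in $X$ by $\top$ never decreases a constraint. Indeed, $p$ and $q$ are largest at $\top$, they equal $1/2$ wherever $e\ne0$, and all brackets are at most $3/2$. Hence $\top$ maximizes $g$ on $X$.

It remains to prove that $g(a)\ge g(b)$, and that $g(\top)\ge g(y)$ for $y\in Y$, whenever both numbers are positive. The support of $g$ then determines a maximizer, so there is no reversal.

Call $\{a\}\cup X$ the upper side and $\{b\}\cup Y$ the lower side. Let $K$ be the set of variables connected to $x$ by Start and Step constraints, including $x$. In any assignment of positive weight, all of $K$ lies on one side. Since both sides are feasible, no Start or Step constraint joins $K$ to a constant.

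Once the side of $x$ is fixed, the formula splits into two factors. The first contains the Start, Step and End constraints on $K$, with the quantifiers of $K$. The second contains everything else, with the arguments of Nand that lie in $K$ replaced by $a$ or $b$ according to the side. The second factor is at least as large on the upper side.

Let $c$ be the number of summed variables in $K$ that take their values in $X\cup Y$. On the lower side the first factor equals $|X|^c$. On the upper side, replace each maximum over $X$ by an average, and do the same with the choice $x=\top$ when it applies. This cannot increase the factor, and by Lemma 7 the result is at least $|X|^c$. ∎

## Conclusions

Unless PSPACE ⊆ P/poly, a constraint language admits small optimal policies exactly when the agent can always choose from the current variable and its feasible values alone. A single formula in which the past reverses a preference, while leaving the feasible set unchanged, is enough to encode PSPACE. The complexity assumption cannot be weakened, since without it every language has small policies.

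We now compare these results with earlier work. Liberatore (2002; 2004) and Allender et al. (2002) bound the policy size of particular families. Theorem 3 settles the question for every constraint language, with bounds in both directions. The MDPs themselves are the games against nature of Papadimitriou (1985), in the form studied in stochastic satisfiability and stochastic constraint programming (Littman, Majercik, & Pitassi 2001; Walsh 2002). Teige and Fränzle (2010) proved that the value problem is PSPACE-complete for two-literal clauses. Our lower bound needs only implications, and the formula is fixed before the input is known.

The dichotomies for satisfying constraints and for counting their solutions draw different boundaries. Implications are easy to satisfy but have a reversal. Positive clauses are hard to count (Valiant 1979) but have none. The counting criteria are decidable, even with nonnegative weights (Dyer & Richerby 2013; Cai, Chen, & Lu 2016), in contrast with Theorem 4. Berkholz, Mengel, and Wilhelm (2024) classify languages by the size of restricted circuits for their solution sets, which is a different notion of compilation.

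Several ingredients have earlier sources:

- Gram matrices and the Cauchy–Schwarz inequality play a similar role in Bulatov and Grohe (2005).
- Thapper and Živný (2016) isolate pairs of values with definable unary functions.
- Bulatov et al. (2013) study definability with exponential precision.
- Lemma 5 evaluates a monotone circuit with decreasing weights, following Goldschlager, Shaw, and Staples (1982). Its treatment of inconsistent pairs is related to the slice functions of Berkowitz (1982).

Our classification does not cover approximately optimal policies or rewards that are sums of local terms. We also leave open whether the criterion is decidable for unweighted languages on more than two values.
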